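\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\hypersetup{colorlinks=true, linkcolor=cyan, citecolor=cyan, urlcolor=black}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\varphi^{Sh}}
\newcommand{\ED}{\varphi^{ED}}

\begin{document}

\title{\textbf{WEAK NULL PLAYER NEUTRALITY IN TU-GAMES: NONLINEAR TAXATION OF THE SHAPLEY VALUE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The egalitarian Shapley values levy a flat tax on the Shapley value and return the proceeds in equal parts. We separate the choice of the tax base from the choice of the tax schedule. The key axiom, \emph{weak null player neutrality}, says that a change of the game that preserves the total worth cannot harm a player who is null in the change unless it also harms a player who is not. For variable player sets, we consider solutions that are efficient, anonymous, continuous, responsive to stand-alone worths, and that move all incumbents in the same direction when dummy players arrive. Such a solution is weakly neutral if and only if it is a function of the Shapley value. If it also redistributes from the richer to the poorer player in two-player additive games, it is weakly neutral if and only if each payoff is a fixed mean of the player's Shapley value and a common break-even income. Every continuous, strictly increasing mean is possible, so progressive taxes are included. For a fixed set of $n\geq 4$ players, the first equivalence holds without the axiom on arrivals on the games in which coalitions of size $n-1$ and $n$ have zero dividends, and it fails on the class of all games. The characterizations also hold within the superadditive games and within the convex games.
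\end{abstract}

\textbf{Keywords}: TU-games, null player neutrality, Shapley solution, egalitarian Shapley solutions, progressive taxation, solidarity.

\textbf{JEL Codes}: C71, D63, H20

\newpage

\section{Introduction}

A society that shares the output of cooperation has two questions to answer: how much of the output is due to each member, and how much should be transferred from the more productive members to the less productive ones. In cooperative games with transferable utility (TU-games), the best known joint answer is given by the \emph{egalitarian Shapley values} of \citet{Joosten96}. They measure income by the \emph{Shapley value} \citep{Shapley53}, tax it at a flat rate, and divide the revenue equally. Their axiomatic support is strong. \citet{Brink13} derive them from efficiency, linearity, anonymity, and a weakening of the monotonicity axiom of \citet{Young85}. \citet{Casajus14} show that linearity can be dispensed with when there are at least three players. Recently, \citet{GMS26} obtained the same formula, with an arbitrary real tax rate, from efficiency, linearity, symmetry, and \emph{null player neutrality}. This axiom requires that a player's payoff be unaffected by any change of the game that preserves her marginal contributions and the worth of the grand coalition.

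All these results answer both questions at once, and their answer to the second is always a flat tax. Yet the concerns that motivate \citet{GMS26}, such as need and priority to the least advantaged, are usually met by progressive taxes or by limits on income differences. Removing linearity does not make room for such policies: as we show below, a continuous, efficient and symmetric solution satisfying null player neutrality still applies a single tax rate to all players. It is therefore natural to ask whether the case for the Shapley value depends on the flat tax. Once nonlinear redistribution is allowed, is there still a reason to tax the Shapley value rather than, say, the prenucleolus? Indeed, why should a solution consist of a measure of income followed by a tax at all?

We answer these questions with an ordinal axiom, \emph{weak null player neutrality}. Suppose that some players reorganize production among themselves, leaving the total worth and the marginal contributions of the others unchanged. Null player neutrality says that the bystanders are not affected. The weak version only says that, if a bystander loses, then some participant loses too. It allows the reorganization to change the tax revenue, as it typically does under a progressive tax. It rules out that the participants gain at the bystanders' expense with none of them bearing a loss. We combine this axiom with \emph{responsiveness}: if only stand-alone productivities change, and that of player $i$ rises while that of player $j$ does not, then $i$ gains or $j$ loses. Neither axiom compares the sizes of gains and losses.

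Our first result (Theorem \ref{thm_fixed}) concerns a fixed set of $n\geq4$ players and the games in which coalitions of size $n-1$ and $n$ have zero dividends. On these games, an efficient, anonymous, continuous and responsive solution is weakly neutral if and only if it depends on the game only through its Shapley value. An example shows that this is false on the class of all $n$-player games. The restriction disappears when the player set may vary and the arrival of dummy players moves all incumbents in the same direction (Theorem \ref{thm_var}). If we also require some redistribution from the richer to the poorer player in two-player additive games, the solutions are exactly those of the form
\[
\varphi_i(v)=M\bigl(\Sh_i(v),\mu\bigr),
\]
where $M$ is a continuous, strictly increasing mean of two variables and $\mu$ balances the budget (Theorem \ref{thm_mean}). Weighted arithmetic means give the egalitarian Shapley values with a rate strictly between zero and one. Other means give progressive taxes or caps on inequality. Thus the axioms determine the tax base completely, while leaving a function of two variables free for distributive choices.

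The closest work on manipulation is that of \citet{Basteck23}, whose \emph{constrained marginality} is equivalent to null player neutrality. They observe that, under efficiency, it amounts to \emph{reallocation-proofness}: the participants in a reorganization cannot raise the \emph{sum} of their payoffs. Requirements on sums lead to affine rules in income and claims problems \citep{Moulin87,Ju07}, as does the monotonicity axiom of \citet{Casajus15}. Our axiom replaces the sum with the Pareto criterion, in the spirit of the advantageous reallocations of \citet{Gale74}. Axioms on the signs of payoff changes have been used by \citet{Casajus17,Casajus19}, who arrive at the Shapley value and its egalitarian mixtures. Two-step solutions are studied by \citet{Funaki25}, with the first step taken as given. To our knowledge, no earlier characterization derives the Shapley value as the tax base while leaving the shape of the schedule free. Our proofs borrow the induction on dividends of \citet{Young85}, and the passage from Theorem \ref{thm_var} to Theorem \ref{thm_mean} follows the idea of the parametric representation of \citet{Young87}.

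We proceed as follows. Section \ref{prel} fixes the notation. Section \ref{WNPN} introduces weak null player neutrality and proves the result for a fixed player set. Section \ref{sec_var} contains the characterizations for variable player sets. Section \ref{sec_further} returns to null player neutrality itself and extends the theorem of \citet{Casajus14} to superadditive and to convex games. Section \ref{sec_conclusion} concludes.

\section{Preliminaries}\label{prel}

A \textbf{TU-game} is a pair $(N,v)$, where $N$ is a nonempty finite set of positive integers and $v:2^N\to\R$ satisfies $v(\varnothing)=0$. We put $n=|N|$, write $\V^N$ for the space of games on $N$, and usually omit $N$ and the braces around singletons. The \emph{unanimity game} $u_T$ of a nonempty coalition $T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_T\lambda_T(v)u_T$, whose coefficients are its \textbf{dividends}.

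Player $i$ is \textbf{null} in $v$ if $v(S\cup i)=v(S)$ for all $S\subseteq N\setminus i$ or, equivalently, if $\lambda_T(v)=0$ whenever $i\in T$. We identify $x\in\R^N$ with the \textbf{additive game} $x(S)=\sum_{i\in S}x_i$, and call $x$ a profile of \emph{incomes}. The game $(N',v')$ arises from $(N,v)$ by \emph{adding dummy players} if $N\subseteq N'$ and there is $z\in\R^{N'\setminus N}$ with $v'(S)=v(S\cap N)+z(S\setminus N)$ for all $S\subseteq N'$.

A class $\D$ of games is an \textbf{admissible domain} if it contains all additive games and is closed under four operations: adding an additive game, adding a nonnegative multiple of a unanimity game, renaming the players, and adding dummy players. The classes of all games, of superadditive games, of convex games, and of games with a nonempty core are admissible. Throughout, $\D$ is an admissible domain and $\D^N=\D\cap\V^N$.

A \textbf{solution} on a class of games assigns a vector $\varphi(v)\in\R^N$ to each game $(N,v)$ in the class. A solution on the class of additive games is called a \textbf{redistribution rule}.

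\textbf{Shapley and equal division solutions}. For each game $v$ and each $i\in N$,
$$
\Sh_i(v)=\sum_{T\ni i}\frac{\lambda_T(v)}{|T|},\qquad \ED_i(v)=\frac{v(N)}{n}.
$$

The egalitarian Shapley values are the solutions $\varphi^\alpha=\alpha\ED+(1-\alpha)\Sh$ with $\alpha\in[0,1]$. To define their nonlinear counterparts, call $M:\R^2\to\R$ a \textbf{strict mean} if it is continuous, strictly increasing in each argument, and $M(c,c)=c$ for all $c$.

\textbf{$M$-egalitarian Shapley solution}. For each game $v$ and each $i\in N$,
\begin{equation}\label{eq_mean}
\varphi^M_i(v)=M\bigl(\Sh_i(v),\mu\bigr),\quad\text{where $\mu$ solves}\quad \sum_{j\in N}M\bigl(\Sh_j(v),\mu\bigr)=v(N).
\end{equation}

The sum in \eqref{eq_mean} is continuous and strictly increasing in $\mu$. It is at most $v(N)$ at $\mu=\min_j\Sh_j(v)$ and at least $v(N)$ at $\mu=\max_j\Sh_j(v)$. Hence $\mu$ exists and is unique. These bounds and uniqueness also make it continuous in $v$. The number $\mu$ is a \emph{break-even income}: players whose Shapley value exceeds it pay a tax, and players whose Shapley value is below it receive a subsidy.

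For $0<\alpha<1$, the mean $M(a,c)=(1-\alpha)a+\alpha c$ gives $\varphi^\alpha$. More generally, one can take $M(a,c)=c+g(a-c)$, with $g$ continuous, strictly increasing, and $g(0)=0$. If $g$ is concave, marginal tax rates rise with income. If $|g|<\delta/2$, any two payoffs differ by less than $\delta$, so every player is guaranteed $v(N)/n-\delta$.

\section{Weak null player neutrality}\label{WNPN}

Each axiom below refers to the games on which the solution is defined. The first four are standard.

\textbf{Efficiency}. For each $v$, $\sum_{i\in N}\varphi_i(v)=v(N)$.

\textbf{Anonymity}. For each $(N,v)$, each bijection $\pi:N\to N'$ and each $i\in N$, $\varphi_{\pi(i)}(\pi v)=\varphi_i(v)$, where $(\pi v)(\pi(S))=v(S)$.

\textbf{Symmetry}. If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

\textbf{Continuity}. For each $N$, the map $v\mapsto\varphi(N,v)$ is continuous.

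We state the axiom of \citet{GMS26} in terms of two games. On $\V^N$ this is equivalent to their formulation, which compares two augmentations of a third game.

\textbf{Null player neutrality}. For each $v,v'$ on $N$ with $v(N)=v'(N)$, if $i$ is null in $v'-v$, then $\varphi_i(v')=\varphi_i(v)$.

The players who are null in $v'-v$ are the bystanders of the change, and the others are its participants. Our axiom protects the bystanders only against losses that no participant shares.

\textbf{Weak null player neutrality}. For each $v,v'$ on $N$ with $v(N)=v'(N)$, if $\varphi_i(v')<\varphi_i(v)$ for some $i$ who is null in $v'-v$, then $\varphi_j(v')<\varphi_j(v)$ for some $j$ who is not null in $v'-v$.

Null player neutrality clearly implies the weak version. The next remark illustrates the difference.

\begin{remark}
Let $M(a,c)=c+g(a-c)$, with $g(t)=3t/4$ for $t\leq0$ and $g(t)=t/4$ for $t\geq0$. The marginal tax rate is $25\%$ below the break-even income and $75\%$ above it. For $N=\{1,2,3\}$ we obtain
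\begin{center}
\begin{tabular}{lccc}
\toprule
Game & $\Sh$ & $\mu$ & $\varphi^M$\\
\midrule
$v=280\,u_{\{1\}}$ & $(280,0,0)$ & $168$ & $(196,42,42)$\\
$v'=280\,u_{\{1,2\}}$ & $(140,140,0)$ & $120$ & $(125,125,30)$\\
\bottomrule
\end{tabular}
\end{center}
Player 3 is null in $v'-v$ and loses, so null player neutrality fails. The weak version is respected, because player 1 loses as well.
\end{remark}

The last axiom of this section concerns additive changes only. Adding $z\in\R^N$ to a game raises every marginal contribution of player $i$ by $z_i$ and leaves all synergies as they were.

\textbf{Responsiveness}. For each $v$, each $z\in\R^N$ and each $i,j\in N$ with $z_i>0\geq z_j$,
$$
\varphi_i(v+z)>\varphi_i(v)\quad\text{or}\quad\varphi_j(v+z)<\varphi_j(v).
$$

A player who becomes more productive may fail to gain, for instance because the rest of society has become poorer. In that case, those who have not become more productive must lose. Every solution with $\varphi(v+z)=\varphi(v)+z$ is responsive, including the Shapley value, the prenucleolus and the equal surplus division solution. So is $\alpha\ED+(1-\alpha)\Sh$ for every real $\alpha<1$. Equal division is not.

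Our point of departure is the following result.

\begin{theorem}[\citealt{GMS26}]\label{thm_GMS}
Let $n\geq3$. The linear solutions on $\V^N$ that satisfy efficiency, symmetry, and null player neutrality are the solutions $\alpha\ED+(1-\alpha)\Sh$ with $\alpha\in\R$.
\end{theorem}

Let $\D^N_0$ consist of the games $v\in\D^N$ with $\lambda_T(v)=0$ whenever $|T|\geq n-1$. For $n\geq4$, it contains every game in $\D^N$ with at least two dummy players. In the next statement, $\Sh(v)$ is regarded as an additive game.

\begin{theorem}\label{thm_fixed}
Let $n\geq4$, and let $\varphi$ be a solution on $\D_0^N$ that satisfies efficiency, anonymity, continuity, and responsiveness. Then $\varphi$ satisfies weak null player neutrality if and only if
$$
\varphi(v)=\varphi\bigl(\Sh(v)\bigr)\quad\text{for all }v\in\D^N_0.
$$
\end{theorem}

The proof has two main parts. A fixed point argument shows that a small change in the dividend of a coalition can be offset exactly by adjusting the incomes of its members (Lemma \ref{lem_comp}). We then compare these adjustments across all permutations of one payoff vector, and find that they must be those prescribed by the Shapley value (Lemma \ref{lem_rigid}). We begin with some consequences of responsiveness.

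\begin{lemma}\label{lem_resp}
Let $\varphi$ be efficient and responsive, let $z\in\R^N$, and put $\Delta=\varphi(v+z)-\varphi(v)$.
\begin{itemize}
\item[(i)] If $\Delta_i=\Delta_j=0$, then $z_i$ and $z_j$ are both positive, both negative, or both zero.
\item[(ii)] If $z\neq0$ and $z(N)=0$, there are $i,j$ with $z_i<0$, $\Delta_i<0$, $z_j>0$ and $\Delta_j>0$.
\item[(iii)] If $\Delta=0$, then $z=0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Otherwise, up to exchanging $i$ and $j$, either $z_i>0\geq z_j$ or $z_i<0\leq z_j$. The first case contradicts \emph{responsiveness} for $(v,z)$, and the second contradicts it for $(v+z,-z)$.

(ii) The vector $z$ has positive and negative entries. Suppose that $\Delta_j\leq0$ whenever $z_j>0$. By \emph{responsiveness}, $\Delta_k<0$ whenever $z_k\leq0$. Then $\sum_k\Delta_k<0$, contrary to \emph{efficiency}. This gives $j$. The same argument for $(v+z,-z)$ gives $i$.

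(iii) By \emph{efficiency}, $z(N)=0$. Now apply (ii).
\end{proof}

We use the following coordinates. Let $\CC=\{T\subseteq N:2\leq|T|\leq n-2\}$. For $x\in\R^N$ and $\lambda\in\R^{\CC}$, write $(x,\lambda)$ for the game
\begin{equation}\label{eq_coord}
x+\sum_{T\in\CC}\lambda_T\Bigl(u_T-\frac1{|T|}\sum_{i\in T}u_i\Bigr).
\end{equation}
Its Shapley value is $x$, its total worth is $x(N)$, and the dividend of $T\in\CC$ is $\lambda_T$. Every game in $\D_0^N$ has exactly one such representation. Player $i$ is null in $(x',\lambda')-(x,\lambda)$ if and only if $x'_i=x_i$ and $\lambda'_T=\lambda_T$ for all $T\ni i$.

A \emph{box} is a product of compact intervals, possibly degenerate. We write $\mathbf b$ for the vector all of whose coordinates equal $b$. We call $\lambda$ \emph{invariant} under a permutation $\sigma$ of $N$ if $\lambda_{\sigma(T)}=\lambda_T$ for all $T$. Writing $x\circ\sigma=(x_{\sigma(i)})_{i\in N}$, anonymity gives
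\begin{equation}\label{eq_anon}
\varphi(x\circ\sigma,\lambda)=\varphi(x,\lambda)\circ\sigma\quad\text{whenever $\lambda$ is invariant under $\sigma$.}
\end{equation}
The next lemma is the induction of \citet{Young85}, in the form that we need.

\begin{lemma}\label{lem_young}
Let $\mathcal F$ be a family of coalitions closed under permutations of $N$, and let $B\subseteq\R^{\mathcal F}$ be a box containing a constant vector $\mathbf b$. Suppose that $a:B\to\R^N$ satisfies:
\begin{itemize}
\item[(a)] $\sum_i a_i(\lambda)=0$ for all $\lambda$;
\item[(b)] $a_i$ does not depend on $\lambda_T$ if $i\notin T$;
\item[(c)] $a_k(\lambda)=a_l(\lambda)$ if $\lambda$ is invariant under the transposition of $k$ and $l$.
\end{itemize}
Then $a\equiv0$.
\end{lemma}
\begin{proof}
We use induction on the size of $\mathcal T=\{T:\lambda_T\neq b\}$. Let $I$ be the intersection of the members of $\mathcal T$, with $I=N$ if $\mathcal T$ is empty. If $i\notin I$, some $T\in\mathcal T$ omits $i$. Resetting $\lambda_T$ to $b$, we get $a_i(\lambda)=0$ from (b) and the induction hypothesis. A transposition of two members of $I$ fixes every $T\in\mathcal T$, so it leaves $\lambda$ invariant. By (c), the numbers $a_i(\lambda)$ with $i\in I$ are equal, and by (a) they are zero.
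\end{proof}

In the next two lemmas, $\varphi$ satisfies the five axioms of Theorem \ref{thm_fixed}, and $B\subseteq\R^{\CC}$ is a box such that $(x,\lambda)\in\D_0^N$ for all $x\in\R^N$ and $\lambda\in B$. Norms are Euclidean.

\begin{lemma}\label{lem_comp}
For each compact $K\subseteq\R^N$ there is $\eta>0$ with the following property. If $x\in K$, and $\lambda,\lambda'\in B$ differ only in coordinate $T$ and by at most $\eta$, then there is $z\in\R^N$ with $\|z\|\leq1$ and $z_i=0$ for all $i\notin T$ such that
$$
\varphi(x+z,\lambda')=\varphi(x,\lambda).
$$
\end{lemma}
\begin{proof}
Since $\CC$ is finite, we may fix $T$. Let $H=\{z\in\R^N: z(N)=0,\ z_i=0\text{ for }i\notin T\}$. Given $x\in K$, $\lambda,\lambda'\in B$ and $z\in H$, put $\Delta=\varphi(x+z,\lambda')-\varphi(x,\lambda)$. Define $h\in H$ and $\rho\in\R$ by
$$
h_i=\Delta_i-\frac1{|T|}\sum_{k\in T}\Delta_k\quad(i\in T),\qquad \rho=\max_{i,j\in T}\,(z_j-z_i)(h_j-h_i).
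$$
Both are continuous functions of $(x,\lambda,\lambda',z)$. If $\lambda'=\lambda$ and $\|z\|=1$, Lemma \ref{lem_resp}(ii) gives $i,j\in T$ with $z_i<z_j$ and $h_i<h_j$, so $\rho>0$. By compactness and uniform continuity, there is $\eta>0$ such that $\rho>0$ whenever $x\in K$, $\|z\|=1$ and $\|\lambda'-\lambda\|\leq\eta$.

Fix $x,\lambda,\lambda'$ as in the statement, and regard $h$ as a function of $z$. Suppose that it has no zero in the closed unit ball of $H$. By Brouwer's theorem, the map $z\mapsto-h(z)/\|h(z)\|$ then has a fixed point in this ball. At that point $\|z\|=1$ and $h(z)$ is a negative multiple of $z$. Hence $\rho\leq0$, a contradiction.

Thus $h(z)=0$ for some $z\in H$ with $\|z\|\leq1$. This means that $\Delta_i$ has the same value $\kappa$ for all $i\in T$. The games $(x,\lambda)$ and $(x+z,\lambda')$ have the same total worth, and all players outside $T$ are null in their difference. If $\kappa\geq0$, no participant loses. By \emph{weak null player neutrality} nobody loses, and by \emph{efficiency} $\Delta=0$. If $\kappa\leq0$, exchange the roles of the two games.
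\end{proof}

\begin{lemma}\label{lem_rigid}
Suppose that $B$ contains a constant vector $\mathbf b$. Let $x\in\R^N$ and $y=\varphi(x,\mathbf b)$. Suppose that for each permutation $\pi$ of $N$ and each $\lambda\in B$ there is $X(\pi,\lambda)\in\R^N$ with
\begin{equation}\label{eq_X}
\varphi\bigl(X(\pi,\lambda),\lambda\bigr)=y\circ\pi,
\end{equation}
and that $X_i(\pi,\lambda)$ does not depend on $\lambda_T$ if $i\notin T$. Then $X(\pi,\lambda)=x\circ\pi$ for all $\pi$ and all $\lambda\in B$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem_resp}(iii), equation \eqref{eq_X} determines $X(\pi,\lambda)$ uniquely. Hence \eqref{eq_anon} yields $X(\pi,\mathbf b)=x\circ\pi$, and also
\begin{equation}\label{eq_swap}
X(\pi\tau,\lambda)=X(\pi,\lambda)\circ\tau\quad\text{whenever $\lambda$ is invariant under $\tau$.}
\end{equation}

\emph{Step 1: $X_i(\pi,\lambda)$ depends on $\pi$ only through $\pi(i)$.} Fix $\pi$ and the transposition $\tau$ of two players $k$ and $l$. The games $(X(\pi\tau,\lambda),\lambda)$ and $(X(\pi,\lambda),\lambda)$ differ by an additive game, and every player outside $\{k,l\}$ has the same payoff in both. By Lemma \ref{lem_resp}(i), the numbers
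$$
X_i(\pi\tau,\lambda)-X_i(\pi,\lambda),\qquad i\in N\setminus\{k,l\},
$$
have a common sign $\epsilon(\lambda)\in\{-1,0,1\}$.

Let $T\in\CC$ with $T\neq N\setminus\{k,l\}$. Since $|T|\leq n-2$, there is a player $i\notin T\cup\{k,l\}$. Reading the sign at this player shows that $\epsilon$ does not depend on $\lambda_T$. We may therefore reset all these coordinates to $b$, one at a time, without changing $\epsilon$. The resulting vector is invariant under $\tau$, so its sign is zero by \eqref{eq_swap}. Thus $X_i(\pi\tau,\lambda)=X_i(\pi,\lambda)$ whenever $\tau$ is a transposition that fixes $i$. These transpositions generate all permutations that fix $i$, which proves the claim. We write $X_i(\pi,\lambda)=\xi_i(\pi(i),\lambda)$.

\emph{Step 2: $\xi_k(p,\lambda)-x_p$ does not depend on $p$.} By \emph{efficiency}, $\sum_i\xi_i(\pi(i),\lambda)=y(N)=x(N)$ for every $\pi$. Let $k\neq l$ and $p\neq q$. Choose $\pi$ with $\pi(k)=p$ and $\pi(l)=q$, and compare this identity with the one for $\pi\tau$, where $\tau$ transposes $k$ and $l$. We obtain
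$$
\xi_k(p,\lambda)-\xi_k(q,\lambda)=\xi_l(p,\lambda)-\xi_l(q,\lambda).
$$
So this difference is the same for all players. Every $T\in\CC$ omits some player, and hence the difference depends on no coordinate of $\lambda$. Evaluating at $\mathbf b$ shows that it equals $x_p-x_q$.

\emph{Step 3.} We can now write $X_i(\pi,\lambda)=x_{\pi(i)}+a_i(\lambda)$. The function $a$ satisfies (a) and (b) of Lemma \ref{lem_young}. If $\lambda$ is invariant under the transposition of $k$ and $l$, coordinate $k$ of \eqref{eq_swap} reads $x_{\pi(l)}+a_k(\lambda)=x_{\pi(l)}+a_l(\lambda)$, which is (c). Hence $a\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_fixed}]
Suppose first that $\varphi(v)=\varphi(\Sh(v))$ for all $v$. Let $v(N)=v'(N)$ and $z=\Sh(v'-v)$, so that $z(N)=0$. If $z=0$, no payoff changes. If $z\neq0$, Lemma \ref{lem_resp}(ii), applied to the additive game $\Sh(v)$, gives a player $i$ with $z_i<0$ and $\varphi_i(v')<\varphi_i(v)$. This player is not null in $v'-v$. Hence weak null player neutrality holds.

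For the converse, let $(x,\lambda^0)\in\D_0^N$, and choose $b\geq0$ with $b\geq\lambda^0_T$ for all $T\in\CC$. We claim that
\begin{equation}\label{eq_claim}
\varphi(x,\lambda^0)=\varphi(x,\mathbf b).
\end{equation}
The same claim for the additive game $(x,0)$, with the same $b$, then gives $\varphi(x,\lambda^0)=\varphi(x,0)$, as required.

For $t\in[0,1]$, consider the box
$$
B_t=\prod_{T\in\CC}\bigl[\,b-t(b-\lambda_T^0),\ b\,\bigr].
$$
Since $\D$ is admissible, $(x',\lambda)\in\D_0^N$ for all $x'\in\R^N$ and $\lambda\in B_1$. Let $y=\varphi(x,\mathbf b)$. Call $t$ \emph{good} if $\varphi(x\circ\pi,\lambda)=y\circ\pi$ for all permutations $\pi$ and all $\lambda\in B_t$. By \eqref{eq_anon}, $0$ is good. By \emph{continuity}, there is a largest good $t$. It suffices to show that $t=1$.

Suppose that $t<1$. Let $K$ be the closed ball with center $0$ and radius $\|x\|+|\CC|$, and take $\eta$ from Lemma \ref{lem_comp} for $K$ and $B_1$. Choose $t'\in(t,1]$ such that every $\lambda\in B_{t'}$ is within distance $\eta$ of some $\bar\lambda\in B_t$. Given $\pi$ and $\lambda\in B_{t'}$, start from the game $(x\circ\pi,\bar\lambda)$, whose payoff vector is $y\circ\pi$. Change the coordinates of $\bar\lambda$ into those of $\lambda$ one at a time, and apply Lemma \ref{lem_comp} at each step. There are at most $|\CC|$ steps, each of which moves the income vector by at most $1$, so this vector stays in $K$. We obtain $X(\pi,\lambda)\in K$ satisfying \eqref{eq_X}. By Lemma \ref{lem_resp}(iii), it is the only solution of \eqref{eq_X} in $\R^N$.

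Now let $\lambda,\lambda'\in B_{t'}$ differ only in coordinate $T$. If they differ by at most $\eta$, Lemma \ref{lem_comp} applied at $X(\pi,\lambda)\in K$, together with uniqueness, gives $X_i(\pi,\lambda')=X_i(\pi,\lambda)$ for all $i\notin T$. Subdividing the segment from $\lambda$ to $\lambda'$ extends this to any difference. Thus Lemma \ref{lem_rigid} applies to $B_{t'}$ and shows that $t'$ is good, a contradiction. This proves \eqref{eq_claim}.
\end{proof}

Theorem \ref{thm_fixed} places no restriction on the treatment of additive games beyond the four background axioms. Any rule $R:\R^N\to\R^N$ satisfying them yields a solution $R\circ\Sh$ that satisfies all five. In Theorem \ref{thm_GMS}, by contrast, only one real parameter remains free.

The next remark shows that the restriction to $\D_0^N$ reflects a real phenomenon.

\begin{remark}\label{rem_sharp}
Let $n\geq4$. Let $\gamma_{ij}(v)=\gamma_{ji}(v)\geq0$ be continuous functions of the dividends of the coalitions containing both $i$ and $j$. Define $\varphi(v)$ as the solution $y$ of
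\begin{equation}\label{eq_lap}
y_i+\sum_{j\neq i}\gamma_{ij}(v)\,(y_i-y_j)=\Sh_i(v),\qquad i\in N.
\end{equation}
The matrix of this system is positive definite, so $\varphi$ is well defined and continuous on $\V^N$. Summing the equations gives efficiency. If $i$ is null in $v'-v$, her equation is the same in both games, so $\Delta=\varphi(v')-\varphi(v)$ satisfies $\Delta_i+\sum_{j\neq i}\gamma_{ij}(\Delta_i-\Delta_j)=0$. Hence a negative minimum of $\Delta$ cannot be attained at $i$, and weak null player neutrality holds.

Now put $r_l=\exp\lambda_{N\setminus l}(v)$ and $\gamma_{ij}=\prod_{l\neq i,j}r_l$. The solution is anonymous. With $\omega_i=\bigl(\prod_{l\neq i}r_l\bigr)\sum_k r_k^{-1}$ we have $\gamma_{ij}=\omega_i\omega_j/\sum_k\omega_k$, so \eqref{eq_lap} gives
$$
y_i=\frac{\Sh_i(v)+\omega_i\mu}{1+\omega_i},\qquad\mu=\frac{\sum_k\omega_ky_k}{\sum_k\omega_k}.
$$
An additive change $z$ with $z_i>0\geq z_j$ leaves $\omega$ fixed. If $\mu$ does not fall, $i$ gains, and if it falls, $j$ loses. So all five axioms hold on $\V^N$. However, for $N=\{1,\dots,n\}$ and $v=u_1+u_{N\setminus n}$, the payoffs of players 1 and 2 differ by $1/(2+(n-1)e)$ in $v$, and by $1/(n+1)$ in the additive game $\Sh(v)$.
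\end{remark}

\begin{remark}\label{rem_indep}
None of the five axioms can be omitted when deriving $\varphi(v)=\varphi(\Sh(v))$. Let $\D$ be the class of all games and $n\geq5$. Each solution below satisfies the four axioms other than the one named, and violates this identity on $\D_0^N$.
\begin{itemize}
\item Efficiency: $\varphi_i(v)=v(i)$.
\item Anonymity: the vector of marginal contributions along a fixed order.
\item Weak null player neutrality: $\varphi_i(v)=v(i)+\bigl(v(N)-\sum_jv(j)\bigr)/n$.
\item Responsiveness: the solution \eqref{eq_lap} with $\gamma_{ij}=\lambda_{\{i,j\}}(v)^2$. It leaves additive games untaxed, but differs from $\Sh$ at $u_1+u_{\{1,2\}}$.
\item Continuity: call $i$ \emph{marked} in $v$ if there is a bijection $p_i:N\setminus i\to\{2,4,\dots,2^{n-1}\}$ with $\lambda_{\{i,j,k\}}(v)=p_i(j)+p_i(k)$ for all distinct $j,k\neq i$. If $i$ and $j$ are marked, uniqueness of binary expansions gives $p_i(j)=p_j(i)$ and $p_i(k)=p_j(k)$ for all other $k$. A third marked player $k$ would give $p_i(k)=p_j(k)=p_k(j)=p_i(j)$, so at most two players are marked. Let $f_i(v)=\Sh_i(v)+1$ if $\Sh_i(v)>0$, or if $\Sh_i(v)=0$ and $i$ is marked. Let $f_i(v)=\Sh_i(v)$ otherwise, and put
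$$
\varphi_i(v)=f_i(v)+\frac{v(N)-\sum_jf_j(v)}{n}.
$$
This solution is efficient, anonymous and responsive. In a violation of weak null player neutrality, $f_j$ would rise for every participant $j$. Then no Shapley payoff falls, so none changes, and every participant becomes marked. This requires a change in the dividend of a triple, and hence at least three participants, which is impossible. Finally, $\varphi(v)\neq0=\varphi(0)$ if $\Sh(v)=0$ and some player is marked.
\end{itemize}
\end{remark}

\section{Nonlinear egalitarian Shapley solutions}\label{sec_var}

We now let the player set vary. The following axiom applies the principle of population solidarity \citep{Thomson83,Chun86} to newcomers who have no synergies with anyone. Their arrival changes no incumbent's contribution, so it should not benefit one incumbent and harm another.

\textbf{Dummy solidarity}. If $(N',v')$ arises from $(N,v)$ by adding dummy players, then either $\varphi_i(v')\geq\varphi_i(v)$ for all $i\in N$, or $\varphi_i(v')\leq\varphi_i(v)$ for all $i\in N$.

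With this axiom, no restriction on dividends or on the number of players is needed.

\begin{theorem}\label{thm_var}
A solution $\varphi$ on an admissible domain satisfies efficiency, anonymity, continuity, responsiveness, dummy solidarity, and weak null player neutrality if and only if
$$
\varphi\equiv R\circ\Sh
$$
for a redistribution rule $R$ that satisfies the first five of these axioms.
\end{theorem}

For an anonymous rule $R$, a profile can be treated as a list of incomes. We write $R(a\mid x)$ for the payoff of a player with income $a$ in the profile $x$. We write $(x,c^m)$ for $x$ extended by $m$ players with income $c$.

\begin{lemma}\label{lem_pad}
Let $R$ satisfy efficiency, anonymity, continuity, and dummy solidarity, and let $x$ be a profile.
\begin{itemize}
\item[(i)] There is $\mu\in\R$ such that $R(x,\mu^m)=(R(x),\mu^m)$ for all $m\geq1$.
\item[(ii)] $R(x,x)=(R(x),R(x))$.
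\end{itemize}
\end{lemma}
\begin{proof}
By \emph{dummy solidarity}, an arrival that leaves the incumbents' total payoff unchanged leaves each of their payoffs unchanged. In $(x,x)$, each half receives $x(N)$ by \emph{anonymity} and \emph{efficiency}. This proves (ii).

For (i), let $t(c)=R(c\mid(x,c))-c$. The arrival of a player with income $c$ changes the incumbents' total by $-t(c)$. By \emph{efficiency}, there are $p,q$ with $R_p(x)\geq x_p$ and $R_q(x)\leq x_q$. If $t(x_p)<0$, then $p$, who receives the same as the newcomer, loses while the incumbents' total rises. This contradicts \emph{dummy solidarity}. So $t(x_p)\geq0$, and likewise $t(x_q)\leq0$. By \emph{continuity}, $t(\mu)=0$ for some $\mu$, which settles $m=1$.

Now add $m-1\geq1$ further players with income $\mu$ to $(x,\mu)$. All players with income $\mu$ receive the same amount $\mu+s$. One incumbent's payoff thus changes by $s$, while the incumbents' total changes by $-(m-1)s$. \emph{Dummy solidarity} forces $s=0$, and then no payoff changes.
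\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_var}]
The Shapley solution is efficient, anonymous and continuous, and satisfies $\Sh(v+z)=\Sh(v)+z$. When dummy players are added, it pays them their stand-alone worths and leaves the other payoffs unchanged. Hence $R\circ\Sh$ inherits the five axioms from $R$. It satisfies weak null player neutrality by the first paragraph of the proof of Theorem \ref{thm_fixed}, which uses no restriction on $n$ or on dividends.

Conversely, let $\varphi$ satisfy the six axioms, and let $R$ be its restriction to additive games. Given $(N,v)\in\D$, let $x=\Sh(v)$ and take $\mu$ from Lemma \ref{lem_pad}. Form $(N',v')$ by adding three dummy players with worth $\mu$. Then $|N'|\geq4$ and $v'\in\D_0^{N'}$, so Theorem \ref{thm_fixed} gives
$$
\varphi(v')=R(x,\mu^3)=(R(x),\mu^3).
$$
By \emph{dummy solidarity}, the entries of $R(x)-\varphi(v)$ are all nonnegative or all nonpositive. By \emph{efficiency}, they sum to zero. Hence $\varphi(v)=R(x)$.
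\end{proof}

In particular, the Shapley solution is the only solution that satisfies the six axioms and leaves additive games untaxed. Theorem \ref{thm_var} also allows transfers from the poor to the rich, such as $\alpha\ED+(1-\alpha)\Sh$ with $\alpha<0$. Fixing the direction of transfers in the simplest games leads to an explicit formula.

\textbf{Minimal redistribution}. For each additive game $x$ with two players $i,j$ such that $x_i<x_j$, $\varphi_i(x)>x_i$.

\begin{theorem}\label{thm_mean}
A solution $\varphi$ on an admissible domain satisfies efficiency, anonymity, continuity, responsiveness, dummy solidarity, minimal redistribution, and weak null player neutrality if and only if $\varphi\equiv\varphi^M$ for a strict mean $M$. The mean is unique.
\end{theorem}
\begin{proof}
Let $M$ be a strict mean. The solution $\varphi^M$ is efficient, anonymous and continuous. Under an additive change with $z_i>0\geq z_j$, player $i$ gains if $\mu$ does not fall, and player $j$ loses if it does. When dummy players arrive, all incumbents' payoffs move in the direction of $\mu$. With two incomes $x_i<x_j$ we have $\mu>x_i$, so $M(x_i,\mu)>x_i$. Weak null player neutrality follows from Theorem \ref{thm_var}.

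Conversely, let $\varphi$ satisfy the axioms. By Theorem \ref{thm_var}, $\varphi=R\circ\Sh$, where $R$ is the restriction of $\varphi$ to additive games. We say that $c$ \emph{breaks even} in $x$ if $c$ occurs in $x$ and $R(c\mid x)=c$. Whenever we write $R(a\mid x)$, it is understood that $a$ occurs in $x$. The profiles being compared may have different sizes.

\emph{Step 1: if $a'>a$ and $R(c\mid x')\geq R(c\mid x)$, then $R(a'\mid x')>R(a\mid x)$.} By Lemma \ref{lem_pad}, we can double both profiles and then bring them to the same size without changing any payoff. After renaming, there are distinct players $i,j$ with $x_i=a$, $x'_i=a'$ and $x_j=x'_j=c$. The claim is then \emph{responsiveness}. Taking $x'=x$ shows that, within a profile, higher incomes receive higher payoffs.

\emph{Step 2: if $R(c\mid x')>R(c\mid x)$, then $R(a\mid x')\geq R(a\mid x)$.} We may assume $a\neq c$. Raise one income $a$ in $x'$ to $a+\varepsilon$. For small $\varepsilon>0$ the hypothesis persists by \emph{continuity}. Apply Step 1 and let $\varepsilon\to0$.

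We apply this to $x$ and the two-player profile $(c,d)$. By \emph{minimal redistribution} and \emph{efficiency}, we obtain
\begin{equation}\label{eq_two}
\begin{aligned}
d>c\ \text{ and }\ R(c\mid x)\leq c&\quad\Longrightarrow\quad R(d\mid x)\leq R(d\mid(c,d))<d,\\
d<c\ \text{ and }\ R(c\mid x)\geq c&\quad\Longrightarrow\quad R(d\mid x)\geq R(d\mid(c,d))>d.
\end{aligned}
\end{equation}

\emph{Step 3: if $R(c\mid x')\geq R(c\mid x)$, then $R(a\mid x')\geq R(a\mid x)$.} By Lemma \ref{lem_pad}, we may assume that $a$ occurs at least twice in $x'$, that some $\mu$ breaks even in $x'$, and that $R(x',\mu)=(R(x'),\mu)$. Add to $x'$ one player with income $d>\mu$. Some incumbent strictly gains. Otherwise the players with income $\mu$ would receive at most $\mu$, the newcomer would receive less than $d$ by \eqref{eq_two}, and \emph{efficiency} would fail. Let $a^*$ be the income of an incumbent who gains.

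Next, raise one incumbent's income from $a$ to $a+\varepsilon$, and call the resulting profile $x''$. All incomes of $x'$ still occur in $x''$. For small $\varepsilon>0$ we have $R(a^*\mid x'')>R(a^*\mid x')$. Step 2 gives $R(c\mid x'')\geq R(c\mid x')\geq R(c\mid x)$, and Step 1 gives $R(a+\varepsilon\mid x'')>R(a\mid x)$. Letting first $\varepsilon\to0$ and then $d\to\mu$ proves the claim.

\emph{Step 4: if $c$ occurs in $x$, then for all large $m$,}
\begin{equation}\label{eq_bracket}
R\bigl(c\mid(x,(c-1)^m)\bigr)<c<R\bigl(c\mid(x,(c+1)^m)\bigr).
\end{equation}
Suppose that the right inequality fails for some $m$. By \eqref{eq_two}, each of the $m$ newcomers pays a tax of at least $c+1-R(c+1\mid(c,c+1))$, a positive number independent of $m$. An incumbent with income $a$ receives at most $\max\{a,c\}$, by \eqref{eq_two} if $a>c$ and by Step 1 if $a\leq c$. \emph{Efficiency} therefore bounds $m$. The left inequality is proved in the same way. By \emph{continuity}, it follows that $c$ breaks even in $(x,d^m)$ for some $d\in[c-1,c+1]$.

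\emph{Step 5: the mean.} Define $M(a,c)=R(a\mid x)$, where $x$ is any profile that contains $a$ and in which $c$ breaks even. Such a profile exists by Step 4, and the value does not depend on its choice by Step 3. Clearly $M(c,c)=c$. By Step 1, $M$ is strictly increasing in $a$.

Let $c<c'$. Choose a profile $x$ containing $a$ in which $c$ breaks even, and a profile $x'$ containing $a$ and $c$ in which $c'$ breaks even. By \eqref{eq_two}, $R(c\mid x')>c=R(c\mid x)$. If $R(a\mid x)\geq R(a\mid x')$, Step 3 would give the opposite weak inequality. Hence $M(a,c')>M(a,c)$.

To prove continuity, let $(a_k,c_k)\to(a,c)$, and fix $m$ such that \eqref{eq_bracket} holds for $x=(a,c)$. For large $k$, the player with income $c_k$ receives less than $c_k$ in $(a_k,c_k,(c-1)^m)$ and more than $c_k$ in $(a_k,c_k,(c+1)^m)$. So $c_k$ breaks even in $(a_k,c_k,d_k^m)$ for some $d_k\in[c-1,c+1]$. Along any subsequence on which $d_k$ converges, say to $d$, \emph{continuity} shows that $c$ breaks even in $(a,c,d^m)$ and that $M(a_k,c_k)\to M(a,c)$. By compactness, the whole sequence converges to $M(a,c)$. Thus $M$ is a strict mean.

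Finally, for any profile $x$, Lemma \ref{lem_pad}(i) gives $\mu$ with $R_i(x)=M(x_i,\mu)$ for all $i$. By \emph{efficiency}, $\mu$ solves the equation in \eqref{eq_mean}. Hence $\varphi=\varphi^M$. If also $\varphi=\varphi^{M'}$, consider a profile containing $a$ in which $c$ breaks even. The number $\mu'$ that \eqref{eq_mean} assigns to it under $M'$ satisfies $M'(c,\mu')=c$. So $\mu'=c$ and $M'(a,c)=M(a,c)$.
\end{proof}

In Theorem \ref{thm_mean}, it is weak null player neutrality that selects the tax base. Replace $\Sh$ in \eqref{eq_mean} by any efficient, anonymous and continuous solution $\psi$ such that $\psi(v+z)=\psi(v)+z$ and the arrival of dummy players leaves the incumbents' payoffs unchanged. The prenucleolus is an example. The first paragraph of the proof shows that the other six axioms still hold. Unless $\psi=\Sh$, however, some group can reorganize so as to harm a bystander with none of its members losing, whichever strict mean is used. Indeed, Theorem \ref{thm_var} would otherwise give $R\circ\psi=R\circ\Sh$, and $R$ is injective by Lemma \ref{lem_resp}(iii).

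\section{Further insights}\label{sec_further}

We claimed in the introduction that removing linearity from Theorem \ref{thm_GMS} does not make room for progressive taxes. We now prove this by describing all the solutions that remain. The same argument covers the following axiom of \citet{Brink13}, which implies null player neutrality.

\textbf{Weak monotonicity}. If $v'(N)\geq v(N)$ and $v'(S\cup i)-v'(S)\geq v(S\cup i)-v(S)$ for all $S\subseteq N\setminus i$, then $\varphi_i(v')\geq\varphi_i(v)$.

\begin{theorem}\label{thm_flat}
Let $n\geq3$, and let $\varphi$ be a solution on $\D^N$, where $\D$ is admissible.
\begin{itemize}
\item[(i)] $\varphi$ satisfies efficiency, symmetry, and null player neutrality if and only if there are additive functions $A_{c,s}:\R\to\R$, for $c,s\in\R$, such that
$$
\varphi_i(v)=\frac{v(N)}n+A_{v(N),\lambda_N(v)}\Bigl(\Sh_i(v)-\frac{v(N)}n\Bigr)\quad\text{for all $v$ and $i$.}
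$$
\item[(ii)] $\varphi$ satisfies efficiency, symmetry, and weak monotonicity if and only if $\varphi\equiv\varphi^\alpha$ for some $\alpha\in[0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The formula is symmetric, and it is efficient because $A_{c,s}$ is additive. If $i$ is null in $v'-v$, the two games have the same $\Sh_i$ and the same $\lambda_N$. This gives null player neutrality.

Conversely, use the coordinates \eqref{eq_coord}, with the sum now running over all $T$ with $|T|\geq2$. Fix $x(N)=c$ and $\lambda_N=s$. By \emph{null player neutrality},
$$
\varphi_i(x,\lambda)=\frac cn+F_i\Bigl(x_i-\frac cn,\lambda\Bigr)
$$
for a function $F_i$ that does not depend on $\lambda_T$ if $i\notin T$. Fix $\lambda$ and put $G_i(t)=F_i(t,\lambda)-F_i(0,\lambda)$. By \emph{efficiency}, $\sum_iG_i(t_i)=0$ whenever $\sum_it_i=0$. In particular, $G_i(t)=-G_j(-t)$ for $i\neq j$. Since $n\geq3$, all $G_i$ equal a single odd function $G$. The identity $G(t)+G(t')+G(-t-t')=0$ shows that $G$ is additive.

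Each $T\neq N$ omits some player $i$, so raising $\lambda_T$ does not change $G=G_i$. Any two vectors $\lambda$ with $\lambda_N=s$ can be raised to a common one in this way, without leaving the domain. Hence $G$ depends only on $(c,s)$, and we call it $A_{c,s}$.

It remains to show that $F_i(0,\lambda)=0$. Let $\mathcal F=\{T:2\leq|T|\leq n-1\}$, and choose $b\geq\max_{T\in\mathcal F}\lambda_T$. On the box $\prod_{T\in\mathcal F}[\lambda_T,b]$, the functions $a_i=F_i(0,\cdot)$ satisfy (a), (b) and (c) of Lemma \ref{lem_young}, by \emph{efficiency}, \emph{null player neutrality} and \emph{symmetry}, respectively. So they vanish.

(ii) Each $\varphi^\alpha$ satisfies the axioms, since $\Sh_i$ is an average of the marginal contributions of $i$. Conversely, (i) applies. Fix $i\neq j$ and let $w=u_i-u_j$. By \emph{weak monotonicity}, $\varphi_i(v+tw)$ is nondecreasing in $t$. A monotone additive function is linear, so $A_{v(N),\lambda_N(v)}(t)=\beta(v)t$ with $\beta(v)\geq0$.

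Take any $v,v'\in\D^N$ with $v'(N)\geq v(N)$. Choose $L$ so large that each marginal contribution of $i$ in $v'+Lw$ is at least the corresponding one in $v$. Then
$$
\varphi_i\bigl(v'+(L+t)w\bigr)\geq\varphi_i(v+tw)\quad\text{for all }t\in\R.
$$
The two sides are affine in $t$, with slopes $\beta(v')$ and $\beta(v)$, so these slopes are equal. Hence $\beta$ is constant. Adding $u_j$ to a game changes the payoff of $i$ by $(1-\beta)/n$, so $\beta\leq1$. Take $\alpha=1-\beta$.
\end{proof}

Part (i) accounts for the discontinuous solutions that \citet{GMS26} construct from a Hamel basis. For a continuous solution, the additive functions that occur are linear. The tax rate may then vary with $v(N)$ and $\lambda_N(v)$, but in each game it is the same for all players. Progressive taxation therefore requires a weaker neutrality axiom.

On $\V^N$, part (ii) is the theorem of \citet{Casajus14}. \citet[Section 4]{Basteck23} remark that it is unclear how to adapt its proof to superadditive games. The proof above stays within any admissible domain, so it covers both superadditive and convex games.

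\section{Conclusions}\label{sec_conclusion}

Null player neutrality has two consequences: it selects the Shapley value as the measure of income, and it makes the tax on that income flat. We have shown that the first consequence needs only the ordinal part of the axiom. Under efficiency, anonymity, continuity, responsiveness and dummy solidarity, weak null player neutrality holds exactly when payoffs are a function of the Shapley value (Theorem \ref{thm_var}). With minimal redistribution, the resulting solutions correspond one to one to strict means (Theorem \ref{thm_mean}). Within this framework, the choice among solutions for TU-games reduces to the choice of a rule for redistributing incomes.

Two limits of the analysis should be noted. First, responsiveness excludes schedules with a marginal tax rate of $100\%$ on some range, including equal division, and we have not characterized a family that contains them. Second, for a fixed player set and unrestricted dividends, Remark \ref{rem_sharp} exhibits further solutions. Their complete description remains open.

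\end{document}
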